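# A Sharp Threshold for Calibrating the Joint Null Limit of Pairwise Kernel Discrepancies by Traces

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel domain generalization draws on the table of pairwise maximum mean discrepancies among $m$ source domains. To make this table distribution free, Tong et al. (2023) divide each entry by an estimate of its null mean, which is a multiple of the trace of the kernel covariance operator $\mathcal C$. We determine how far the idea can be taken with the $k$ traces $\operatorname{tr}\mathcal C,\dots,\operatorname{tr}\mathcal C^k$. The results concern the large sample limit of the table when all domains share one distribution. If $k\le m-2$, two models with the same $k$ traces can have mutually singular limits. If $k=m-1+q$ with $q\ge0$, the worst-case total variation distance lies between $6^{-q-2}$ and $Ck^3e^{-q^2/(36k)}$, with no condition on the rank or the decay of the spectrum. Thus $(1+o(1))m$ traces are necessary and sufficient for any fixed accuracy, and accuracy $\delta$ takes $\Theta(m+\log(1/\delta))$ traces. It also follows that $\nu$ centered Gaussian observations with unknown eigenvectors cannot distinguish covariance spectra whose first $\nu+C\sqrt{\nu\log\nu}$ power sums agree, as $\nu\to\infty$ and in any dimension.

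## 1. Introduction

Domain generalization (DG) seeks a predictor that is trained on several source domains and remains accurate on an unseen one. Kernel DG methods embed the source distributions in a reproducing kernel Hilbert space (RKHS) and look for directions along which the embeddings agree (Muandet et al., 2013; Hu et al., 2020). Tong et al. (2023) express these methods through pairwise maximum mean discrepancy (MMD) statistics (Gretton et al., 2012). Their eigenvalue adjustment rescales each statistic to have null mean one, and they call the resulting metrics distribution free.

The null limit of an MMD statistic depends on the whole spectrum of a covariance operator, while its mean depends only on the trace. The natural improvement is to correct for traces of higher powers as well. For a single statistic this is moment matching (Satterthwaite, 1946; Lindsay et al., 2000; Gretton et al., 2009); see Zhang et al. (2020) for a comparison. Nourdin & Poly (2012) and Arras et al. (2017) show that finitely many cumulants control convergence to a fixed scalar quadratic form of finite rank. The number of cumulants they need depends on that form.

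Feature extraction, however, uses the relative positions of all the embeddings, so the relevant object is the joint law of the table of pairwise statistics. This is a compound Wishart law. Such laws have Gaussian approximations in total variation when $m^3$ is small relative to an effective dimension (Bubeck et al., 2016; Brennan et al., 2024). A distribution free guarantee cannot assume this, since kernel spectra often decay rapidly. We know of no earlier bound for the joint law under trace matching that is uniform over spectra.

We show that the required number of traces has a sharp threshold at the number of domains. With at most $m-2$ traces, the worst-case distance between null limits stays at its maximal value. With $m+C\sqrt{m\log m}$ traces it tends to zero. The second statement is the main result. Its proof combines a new interpolation inequality with an orthogonal expansion in cycles.

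Section 2 formulates the problem, Section 3 presents the lower bounds, and Section 4 gives the upper bound and its consequences. Section 5 concludes. Complete proofs are in the supplementary material (SM) that follows the references.

## 2. Framework of the calibration problem

We write $\mathrm{TV}(X,Y)=\sup_A|P(X\in A)-P(Y\in A)|$. The letter $C$ denotes an absolute constant that may change between occurrences. There are $m\ge2$ domains, and $\nu=m-1$.

### 2.1. The table of pairwise discrepancies

Fix a bounded measurable kernel with a separable RKHS. Suppose the domains supply independent samples of sizes $n_1,\dots,n_m$ from a common distribution $P$, and that $n_s/n\to\kappa_s>0$ as $n=\sum_s n_s\to\infty$. With $\hat\mu^s$ the empirical mean embedding of domain $s$, the table has entries
$$\hat M_{ss'}=n\|\hat\mu^s-\hat\mu^{s'}\|^2 .$$

Let $\mathcal C$ be the covariance operator of the feature map under $P$. Its eigenvalues form a *spectrum* $\lambda$, meaning a nonincreasing, nonnegative, summable sequence. Every spectrum arises in this way: use the linear kernel on a ball of $\ell^2$ and independent coordinates $\pm\sqrt{\lambda_l}$.

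By the central limit theorem in Hilbert space, $\hat M$ converges in law to the table
$$M_{ss'}=\|\kappa_s^{-1/2}Y_s-\kappa_{s'}^{-1/2}Y_{s'}\|^2,$$
where the $Y_s$ are independent $N(0,\mathcal C)$ elements. Let the columns of $H\in\mathbb R^{m\times\nu}$ be a basis of $\mathbf 1^\perp$, and put $A=H^T\operatorname{diag}(\kappa_s^{-1})H$. The map $M\mapsto-\frac12A^{-1/2}H^TMHA^{-1/2}$ is a linear bijection from symmetric tables with zero diagonal onto symmetric $\nu\times\nu$ matrices. It carries the law of $M$ to that of
$$W_\lambda=\sum_{l\ge1}\lambda_lz_lz_l^T,\qquad z_l\ \text{independent }N(0,I_\nu).\tag{1}$$
Distances between limiting tables are therefore distances between the matrices (1).

### 2.2. Calibration by traces

Write $p_j(\lambda)=\sum_l\lambda_l^j=\operatorname{tr}\mathcal C^j$.

**Definition 1** (residual dependence). For $k\ge1$, let
$$\Delta(m,k)=\sup\{\mathrm{TV}(W_\lambda,W_{\lambda'}):\ p_j(\lambda)=p_j(\lambda')\text{ for }1\le j\le k\},$$
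where the supremum is over spectra. Let $k^*(m,\delta)$ be the least $k$ with $\Delta(m,k)\le\delta$.

A calibration by $k$ traces assigns a reference law for the table to each value of $(p_1,\dots,p_k)$. Its best worst-case error is at least $\Delta/2$ by the triangle inequality. It is at most $\Delta$, since one may use the law of any spectrum with the given traces. Likewise, an invertible standardization that depends only on these traces leaves every distance in Definition 1 unchanged. Division by the null mean is the case $k=1$.

## 3. Limits of trace standardization

**Theorem 1.** *If $1\le k<\nu$, then $\Delta(m,k)=1$, and the supremum is attained. If $k\ge\nu$, then*
$$\Delta(m,k)\ge6^{-(k-\nu+2)} .$$

In both cases a single eigenvalue of $W_\lambda$ distinguishes the two models. The examples use the classical fact that changing the constant term of a polynomial preserves the lower power sums of its roots. They can be approached with the kernel most often used in practice.

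**Proposition 1.** *Fix a Gaussian kernel of any bandwidth on $\mathbb R^{k+1}$. Restrict the supremum in Definition 1 to covariance spectra of finitely supported distributions under this kernel. The restricted supremum still equals $1$ for $k<\nu$, and is at least $6^{-(k-\nu+2)}$ for $k\ge\nu$.*

Thus correcting the variance, the skewness or any fixed number of further cumulants cannot make the table distribution free once there are enough domains.

## 4. Calibration bound

The obstruction in Theorem 1 disappears soon after $k$ passes $\nu$.

**Theorem 2.** *For all $m\ge2$ and $k\ge\nu$,*
$$\Delta(m,k)\le Ck^3\exp\Big(-\frac{(k-\nu)^2}{36k}\Big).\tag{2}$$

No assumption is made on the rank, the effective dimension or the gaps of the spectra. Solving the two theorems for $k$ gives the following.

**Corollary 1.** *For $m\ge2$ and $0<\delta<1$,*
$$\nu+\big(\log_6(1/\delta)-2\big)_+\ \le\ k^*(m,\delta)\ \le\ \nu+C\sqrt{m\log(m/\delta)}+C\log(m/\delta).$$
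*Hence $k^*(m,\delta)=\Theta(m+\log(1/\delta))$. If $m\to\infty$ and $\log(1/\delta)=o(m)$, then $k^*(m,\delta)/m\to1$.*

One entry of the table corresponds to $m=2$ and needs only $O(1+\log(1/\delta))$ traces. The linear cost in $m$ thus comes from the dependence among the entries. With $c$ independently sampled classes, each calibrated by its own traces, the worst-case distance is between $\Delta$ and $c\Delta$. The threshold is then unchanged provided $\log c=o(m)$.

Theorem 2 also applies to covariance estimation. Cycles in the Gram matrix of $\nu$ observations give unbiased estimates of the first $\nu$ traces of the covariance (Li et al., 2014; Kong & Valiant, 2017). For Gaussian data we obtain a converse.

**Corollary 2.** *Let $k\ge\nu$, and let $\Sigma,\Sigma'$ be covariance matrices of any common size with $\operatorname{tr}\Sigma^j=\operatorname{tr}\Sigma'^j$ for $j\le k$. Consider testing $N(0,O\Sigma O^T)$ against $N(0,O\Sigma'O^T)$ from $\nu$ independent observations, with $O$ an unknown orthogonal matrix. For every test, the two worst-case error probabilities sum to at least one minus the right side of (2).*

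To see this, give $O$ the Haar distribution. Conditionally on its Gram matrix, the sample is then uniform on the same orbit under both hypotheses, and the Gram matrix has the law (1).

The proof of Theorem 2 moves $\lambda$ to $\lambda'$, changing $k+1$ eigenvalues at a time and preserving the traces. Along such a motion, the derivative of $Ef(W_\lambda)$ is a divided difference of order $k$. After a slight smoothing, the divided differences on all subsets of the moving eigenvalues are coefficients of $f$ in an orthogonal system. Weighting a subset of size $r$ by $\tau^r$ costs a factor $(1-2\tau)^{-\nu/4}$, and an interpolation inequality gains a factor $(1+\tau)^{-k/2}$. For small $\tau$ the gain exceeds the cost exactly when $k>\nu$.

## 5. Conclusion

The joint null limit of the pairwise discrepancies can be calibrated uniformly from traces, and to first order this takes one trace per domain. The results concern limiting laws and population traces. They do not restrict permutation methods, methods that use the full estimated spectrum, or the covariance filter of Tong et al. (2023). The width of the transition is left open: for fixed $\delta$ our bounds place $k^*-\nu$ between a constant and $O(\sqrt{m\log m})$.

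## References

Arras, B., Azmoodeh, E., Poly, G., and Swan, Y. A bound on the 2-Wasserstein distance between linear combinations of independent random variables. arXiv:1704.01376, 2017.

Brennan, M., Bresler, G., and Huang, B. Threshold for detecting high dimensional geometry in anisotropic random geometric graphs. *Random Structures & Algorithms*, 64, 2024.

Bubeck, S., Ding, J., Eldan, R., and Rácz, M. Testing for high-dimensional geometry in random graphs. *Random Structures & Algorithms*, 49, 2016.

Gretton, A., Fukumizu, K., Harchaoui, Z., and Sriperumbudur, B. A fast, consistent kernel two-sample test. *NeurIPS*, 2009.

Gretton, A., Borgwardt, K., Rasch, M., Schölkopf, B., and Smola, A. A kernel two-sample test. *JMLR*, 13, 2012.

Helffer, B. and Sjöstrand, J. Équation de Schrödinger avec champ magnétique et équation de Harper. *Lecture Notes in Physics*, 345, 1989.

Hu, S., Zhang, K., Chen, Z., and Chan, L. Domain generalization via multidomain discriminant analysis. *UAI*, PMLR 115, 2020.

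Kong, W. and Valiant, G. Spectrum estimation from samples. *Annals of Statistics*, 45, 2017.

Kostov, V. P. On the geometric properties of Vandermonde's mapping and on the problem of moments. *Proceedings of the Royal Society of Edinburgh A*, 112, 1989.

Li, Y., Nguyen, H. L., and Woodruff, D. P. On sketching matrix norms and the top singular vector. *SODA*, 2014.

Lindsay, B. G., Pilla, R. S., and Basak, P. Moment-based approximations of distributions using mixtures: theory and applications. *Annals of the Institute of Statistical Mathematics*, 52, 2000.

Muandet, K., Balduzzi, D., and Schölkopf, B. Domain generalization via invariant feature representation. *ICML*, 2013.

Nourdin, I. and Poly, G. Convergence in law in the second Wiener/Wigner chaos. arXiv:1205.2684, 2012.

Satterthwaite, F. E. An approximate distribution of estimates of variance components. *Biometrics Bulletin*, 2, 1946.

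Shepard, D. A two-dimensional interpolation function for irregularly-spaced data. *ACM National Conference*, 1968.

Tong, P., Su, W., Li, H., Ding, J., Zhan, H., and Chen, S. X. Distribution free domain generalization. *ICML*, PMLR 202, 2023.

Yamazato, M. Unimodality of infinitely divisible distribution functions of class L. *Annals of Probability*, 6, 1978.

Zhang, H., Shen, J., and Wu, Z. An efficient and accurate approximation to the distributions of quadratic forms of Gaussian variables. arXiv:2005.00905, 2020.

---

# Supplementary Material

## A. Proofs for Section 3

By Newton's identities, the roots of two polynomials of degree $k+1$ that differ by a constant have the same first $k$ power sums.

### A.1. Proof of Theorem 1

Suppose $k<\nu$. Let $\lambda$ consist of the roots of $x(x-1)\cdots(x-k)$. Adding a small constant of the appropriate sign gives a polynomial with $k+1$ distinct positive roots, which form $\lambda'$. Almost surely $W_\lambda$ has rank $k$ and $W_{\lambda'}$ has rank $k+1$, so their distance is one.

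Suppose $k\ge\nu$, and put $r=k-\nu+2\ge2$. Let $Q(x)=2T_r(x/2-1)$, where $T_r$ is the Chebyshev polynomial. The monic polynomials $Q\pm1$ each have $r$ simple roots $y_j^\pm$ in $(0,4)$. For large $R$, consider
$$Q(x)\prod_{j=1}^{\nu-1}\Big(1-\frac{x}{jR}\Big)\pm1 .$$
Each has degree $k+1$. As $R\to\infty$, it has $r$ simple real roots tending to the $y_j^\pm$. Substituting $x=Ry$ and dividing by $R^r$ shows that the remaining roots are simple, real and equal to $R(j+o(1))$, $1\le j<\nu$. The two sets of roots give spectra $\lambda^\pm$ with the same $k$ traces.

The $\nu-1$ Gaussian vectors attached to the large roots have a unit normal $\theta$, independent of the other vectors. Testing on $\theta$ shows that the least eigenvalue of $W_{\lambda^\pm}$ stays bounded. Its eigenvector therefore tends to $\pm\theta$, and the eigenvalue converges in law to $\sum_jy_j^\pm\chi^2_{1,j}$. The expectation of $\exp(-\frac12\sum_jy_j^\pm\chi^2_{1,j})$ is
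$$\prod_j(1+y_j^\pm)^{-1/2}=|Q(-1)\pm1|^{-1/2}.$$
Let $L_r=|Q(-1)|=2T_r(3/2)$. From $L_2=7$ and $L_{r+1}=3L_r-L_{r-1}$ we get $L_r+1\le3^r$. The test function takes values in $[0,1]$, so
$$\Delta(m,k)\ge(L_r-1)^{-1/2}-(L_r+1)^{-1/2}\ge(L_r+1)^{-3/2}\ge6^{-r}.\qquad\square$$

### A.2. Proof of Proposition 1

After rescaling the data, the kernel is $\exp(-\|x-y\|^2/2)$. For $a\in[0,\infty)^{k+1}$ and $t>0$, let the coordinates of the data be independent and uniform on $\pm\sqrt{ta_l}$. The kernel integral operator is a tensor product of $2\times2$ matrices, with eigenvalues
$$\prod_{l\in S}\frac{1-e^{-2ta_l}}2\prod_{l\notin S}\frac{1+e^{-2ta_l}}2,\qquad S\subseteq\{1,\dots,k+1\}.$$
The set $S=\varnothing$ corresponds to the constant eigenfunction, which centering removes. Let $\Lambda(a,t)$ list the other eigenvalues divided by $t$. It extends smoothly to $t=0$, where it equals $a$ padded with zeros.

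Take any pair $a,a'$ from A.1, with $a'$ having distinct positive entries. The Jacobian of $(p_1,\dots,p_k)$ at $a'$ has rank $k$. The implicit function theorem gives $a'(t)\to a'$ such that $\Lambda(a,t)$ and $\Lambda(a'(t),t)$ have the same $k$ traces for small $t$. The corresponding matrices (1) converge in law to $W_a$ and $W_{a'}$. Total variation is lower semicontinuous under weak convergence and invariant under common scaling, which proves the claim. $\square$

## B. Proof of Theorem 2

### B.1. An interpolation inequality

Let $x_1,\dots,x_n$ be real nodes, with repetitions allowed, and let $\alpha_1,\dots,\alpha_n>0$. For a smooth function $u$ on $\mathbb R$ and a nonempty $B\subseteq\{1,\dots,n\}$, let $u[B]$ be the divided difference of $u$ at $(x_j)_{j\in B}$. Define
$$\|u\|_\alpha^2=\sum_{B\ne\varnothing}|u[B]|^2\prod_{j\in B}\alpha_j,\qquad d_j(z)=|z-x_j|^2+\alpha_j,\qquad\Theta(z)=\prod_{j=1}^n\frac{|z-x_j|}{\sqrt{d_j(z)}} .$$

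**Lemma 1.** *If $F(z)=\sum_jc_j/(z-x_j)$, then*
$$\Big|\sum_jc_ju(x_j)\Big|\le2n\,\|u\|_\alpha\sup_{z\in\mathbb C\setminus\mathbb R}|F(z)|\,\Theta(z).$$

The proof uses an almost analytic extension, in the manner of Helffer & Sjöstrand (1989). We build it by blending interpolants with inverse distance weights, an idea that goes back to Shepard (1968).

*Proof.* Let $P_B$ be the Hermite interpolant of $u$ of degree less than $|B|$ at the nodes in $B$, with $P_\varnothing=0$. For $z\in\mathbb C$, draw $B$ by including each $j$ independently with probability $\pi_j(z)=\alpha_j/d_j(z)$. Set $U(z)=E\,P_B(z)$.

The function $U$ is smooth and is $O(|z|^{-2})$ at infinity. Since $\pi_j(x_j)=1$, we have $U(x_j)=u(x_j)$. The Cauchy–Pompeiu formula gives
$$\sum_jc_ju(x_j)=-\frac1\pi\int_{\mathbb C}\bar\partial U(z)\,F(z)\,dA(z).\tag{3}$$

For $j\notin B$, Newton's formula reads $P_{B\cup\{j\}}-P_B=u[B\cup\{j\}]\,\omega_B$, where $\omega_B(z)=\prod_{l\in B}(z-x_l)$. The $P_B$ are holomorphic and $U$ is affine in each $\pi_j$, so
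$$\bar\partial U=-\sum_j\frac{\alpha_j(z-x_j)}{d_j^2}\,E_j\big(u[B\cup\{j\}]\,\omega_B(z)\big),$$
where $E_j$ draws $B$ from the indices other than $j$. Writing out the probabilities,
$$E_j\big|u[B\cup\{j\}]\,\omega_B(z)\big|^2=\prod_{l\ne j}\frac{|z-x_l|^2}{d_l}\sum_{B\not\ni j}|u[B\cup\{j\}]|^2\prod_{l\in B}\alpha_l\ \le\ \frac{\Theta^2d_j}{|z-x_j|^2}\cdot\frac{\|u\|_\alpha^2}{\alpha_j}.$$
By Cauchy–Schwarz, $|\bar\partial U|\le\|u\|_\alpha\Theta\sum_j\sqrt{\alpha_j}\,d_j^{-3/2}$. Each function $\sqrt{\alpha_j}\,d_j^{-3/2}$ has integral $2\pi$ over the plane. Substituting in (3) finishes the proof. $\square$

### B.2. Divided differences and cycles

Let $G_1,G_2$ be centered Gaussian symmetric $\nu\times\nu$ matrices, independent of each other and of the $z_l$, with
$$E\,G_{ab}G_{cd}=\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}.\tag{4}$$
The matrix $z_lz_l^T-I$ has the same mean and covariance. Fix $\varepsilon>0$ and a smooth, compactly supported real function $f$ on symmetric matrices with $|f|\le1$. For a nonnegative summable sequence $\mu$, put
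$$Y_\mu=W_\mu+\varepsilon(G_1+G_2),\qquad\Phi(\mu)=Ef(Y_\mu).$$

**Lemma 2.** *For each $\mu$ there is a smooth function $u$ on $\mathbb R$ such that $\partial\Phi/\partial\mu_l=u(\mu_l)/2$ for all $l$, and the following holds. Take distinct indices $l_1,\dots,l_n$ with $\mu_{l_j}>0$. Set*
$$x_j=a_j=\mu_{l_j}\ \ (j\le n),\qquad x_{n+1}=x_{n+2}=0,\qquad a_{n+1}=a_{n+2}=\varepsilon .$$
*For $0<\tau\le1/3$ and weights $\alpha_j=\tau a_j^2$ on these $n+2$ nodes,*
$$\|u\|_\alpha^2\le6\nu\tau(1-2\tau)^{-\nu/2}.$$

*Proof.* Write $f(Y)=\int\hat f(T)e^{i\operatorname{tr}TY}dT$, an integral over symmetric matrices with $\hat f$ a Schwartz function. Let $\varphi(T)=Ee^{i\operatorname{tr}TY_\mu}$, and define
$$R(x)=2iT(I-2ixT)^{-1},\qquad u(x)=\int\hat f(T)\varphi(T)\operatorname{tr}R(x)\,dT .$$
The matrices $R(x)$ commute and have norm at most $2\|T\|$. They satisfy $R(x)-R(y)=(x-y)R(x)R(y)$. Hence $u$ is smooth and $R[B]=\prod_{j\in B}R(x_j)$. Differentiating the factor $\det(I-2i\mu_lT)^{-1/2}$ of $\varphi$ gives the formula for $\partial\Phi/\partial\mu_l$.

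Put $X_j=z_{l_j}z_{l_j}^T-I$ for $j\le n$, and $X_{n+1}=G_1$, $X_{n+2}=G_2$. For every $j$, Gaussian integration gives
$$E\big[X_je^{ia_j\operatorname{tr}TX_j}\big]=a_jR(x_j)\,Ee^{ia_j\operatorname{tr}TX_j}.$$
Let $h_B$ be the average of $\operatorname{tr}\prod_{j\in B}X_j$ over all orders of the factors. By independence,
$$E[f(Y_\mu)h_B]=u[B]\prod_{j\in B}a_j .$$
The $X_j$ are independent and centered, so the $h_B$ are orthogonal. By (4), $V_r=Eh_B^2$ depends only on $r=|B|$. Bessel's inequality now gives
$$\|u\|_\alpha^2\le\max_{r\ge1}\tau^rV_r .\tag{5}$$

It remains to bound $V_r$. Each of the $r$ symmetric matrices has two index slots. A trace of their product is the contraction along a perfect matching of the $2r$ slots that joins the matrices into one cycle. There are $2^{r-1}(r-1)!$ such cyclic matchings, and $h_B$ is the average of their contractions.

Let $\ell(\beta,\gamma)$ be the number of components in the union of two matchings. By (4), the expected product of the contractions along $\beta$ and $\gamma$ is $\sum_\phi\nu^{\ell(\beta,\phi\gamma)}$. Here $\phi$ runs over the $2^r$ ways to exchange the two slots of some of the matrices. Each $\phi$ permutes the cyclic matchings. For a fixed cyclic $\beta$ we therefore have
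$$V_r=\frac{2^r}{2^{r-1}(r-1)!}\sum_{\gamma\text{ cyclic}}\nu^{\ell(\beta,\gamma)}\le\frac{2}{(r-1)!}\sum_{\text{all }\gamma}\nu^{\ell(\beta,\gamma)}=\frac{2E\|z_1\|^{2r}}{(r-1)!},$$
where the last step is Wick's formula. Thus
$$\sum_{r\ge1}\tau^rV_r\le2\tau E\big[\|z_1\|^2e^{\tau\|z_1\|^2}\big]=2\nu\tau(1-2\tau)^{-\nu/2-1}.$$
Combine this with (5) and $1-2\tau\ge1/3$. $\square$

### B.3. The cost of smoothing

Put $g(x)=x^2/(1+x^2)$ and $\Gamma(\mu)=\sum_lg(\mu_l)$. Let $\|\cdot\|_*$ be the nuclear norm.

**Lemma 3.** *If $\Gamma(\lambda)\ge\nu+3$, then $\mathrm{TV}(W_\lambda,W_\lambda+S)\le\|S\|_*/4$ for every fixed symmetric matrix $S$.*

*Proof.* By the spectral theorem, the triangle inequality and orthogonal invariance, it suffices to shift the $(1,1)$ entry by a number $h$.

Condition on coordinates $2,\dots,\nu$ of every $z_l$, and on the entries $(W_\lambda)_{1a}$ for $a\ge2$. This fixes every entry except $(1,1)$, and imposes at most $\nu-1$ linear conditions on the Gaussian sequence $(z_{l1})_l$. The conditional law of $(W_\lambda)_{11}$ is that of a constant plus $\sum_j\theta_j(y_j+b_j)^2$, with the $y_j$ independent standard normal. Interlacing gives $\theta_j\ge\lambda_{j+\nu-1}$, so $\sum_jg(\theta_j)\ge4$.

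A noncentral $\chi_1^2$ variable is, in law, a central one plus an independent nonnegative variable. It therefore suffices to bound the effect of the shift on $\sum_j\theta_jy_j^2$. Since $1+4t^2\theta^2\ge(1+4t^2)^{g(\theta)}$, the characteristic function of this sum has modulus at most $(1+4t^2)^{-1}$. Its density is thus at most $1/4$.

A convergent sum of independent gamma variables is self-decomposable, and every self-decomposable law is unimodal (Yamazato, 1978). Shifting a unimodal density bounded by $1/4$ through $h$ moves it by at most $|h|/4$ in total variation. $\square$

### B.4. Moving between two spectra

Put $q=k-\nu$. We may assume $k^3e^{-q^2/(36k)}<1$, since otherwise (2) is trivial. Then $k\ge2$ and
$$q\ge q^2/k>108\log k>8 .\tag{6}$$

Let $\lambda\ne\lambda'$ be spectra with the same $k$ traces. By Newton's identities, at least one has more than $k$ nonzero terms. Multiplying both by a common factor, we can therefore arrange that
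$$\max\{\Gamma(\lambda),\Gamma(\lambda')\}=N:=k-q/2 .\tag{7}$$

Let $I_l$ be the closed interval between $\lambda_l$ and $\lambda'_l$, and let $\sigma_l=\operatorname{sign}(\lambda'_l-\lambda_l)$. Both sequences are nonincreasing, so
$$l<l'\ \text{ and }\ \sigma_l\sigma_{l'}=-1\quad\Longrightarrow\quad\min I_l\ge\max I_{l'} .\tag{8}$$
The box $\mathcal B=\prod_lI_l$ is compact in $\ell^1$. With $w(x)=x/(1+x^2)$, define the continuous function
$$\rho(\mu)=\sum_l\Big|\int_{\lambda_l}^{\mu_l}w(x)\,dx\Big|,\qquad\mu\in\mathcal B .$$

**Lemma 4.** *We have $\rho(\lambda')\le7k^2$.*

*Proof.* Let $\xi=\sum_l\sigma_l1_{I_l}$, which equals $\#\{l:\lambda'_l>x\}-\#\{l:\lambda_l>x\}$ almost everywhere. By (8), $\rho(\lambda')=\int|\xi|w$. Equality of the traces says that $\xi$ is orthogonal to all polynomials of degree less than $k$.

Put $K=\sqrt k$. Since $\min(x,K)^2\le(1+k)g(x)$,
$$\int_0^K|\xi|w\le\int_0^K|\xi(x)|\,x\,dx\le(1+k)N\le2k^2 .$$

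Each spectrum has at most $N/g(K)\le N+1\le k-2$ terms above $K$, so $|\xi|\le k$ on $(K,\infty)$. By (8), if $\xi$ changes sign $r$ times on $(K,\infty)$, then $\lambda$ has at least $r$ terms above $K$. Hence $r\le k-2$.

Choose sign change points $t_1,\dots,t_r>K$, and set $P(x)=x\prod_j(1-x/t_j)$. Then $\xi P$ has constant sign on $(K,\infty)$, and $|P(x)|\le x$ on $[0,K]$. Orthogonality gives $\int_K^\infty|\xi P|\le2k^2$.

Let $\Omega=[1,2^k]\cup\bigcup_j[t_j/2,2t_j]$. On $(K,\infty)\setminus\Omega$ we have $|P|\ge1\ge w$, so this set contributes at most $2k^2$ to $\int|\xi|w$. The set $(K,\infty)\cap\Omega$ contributes at most $k\int_\Omega dx/x\le3k^2$. $\square$

An *elementary motion* is a curve in $\mathcal B$ of the following kind. Choose indices $l_1<\dots<l_{k+1}$ whose signs $\sigma_{l_j}$ are nonzero and alternate, and hold all other coordinates fixed. The chosen coordinates $x_1(t)>\dots>x_{k+1}(t)$ lie in the interiors of their intervals. They are the roots of $\omega_t=\omega_0-\sigma_{l_1}t$, where $\omega_0$ is monic of degree $k+1$.

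Such a motion preserves the $k$ traces. Writing $c_j=1/\omega_t'(x_j)$, we have $\dot x_j=\sigma_{l_1}c_j$, which has the sign $\sigma_{l_j}$. Therefore
$$\dot\rho=v:=\sum_j|c_j|\,w(x_j)>0 .$$

The next lemma is related to the connectedness of level sets of power sums (Kostov, 1989). We need a monotone version for infinite sequences, which we prove directly.

**Lemma 5.** *Let $\Psi$ be continuous on $\mathcal B$, and differentiable with $|\dot\Psi|\le Av$ along every elementary motion. Then $|\Psi(\lambda')-\Psi(\lambda)|\le7k^2A$.*

*Proof.* Consider the $\mu\in\mathcal B$ that have the same $k$ traces as $\lambda$ and satisfy $|\Psi(\mu)-\Psi(\lambda)|\le A\rho(\mu)$. They form a nonempty compact set. Let $\mu$ maximize $\rho$ on it. By Lemma 4, it suffices to prove $\mu=\lambda'$.

Suppose not, and list the signs $\sigma_l$ over the indices with $\mu_l\ne\lambda'_l$. Assume this list has fewer than $k$ sign changes. By (8), there is then a nonzero polynomial $P$ of degree less than $k$ with $\sigma_lP\ge0$ on each of these $I_l$. This gives $\sum_l\int_{\mu_l}^{\lambda'_l}P>0$, contradicting the equality of traces.

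We can thus choose $k+1$ of these indices with alternating signs. Put $x_j=\mu_{l_j}$ and $\omega_0(x)=\prod_j(x-x_j)$. By (8), $x_j\ge x_{j+1}$, and the inequality is strict when $\sigma_{l_j}=-1$. Every root therefore has multiplicity at most two. At a double root $x_j=x_{j+1}$ we have $\sigma_{l_j}=1$, so $\omega_0''(x_j)$ has sign $(-1)^{j-1}=\sigma_{l_1}$.

For small $t>0$, each double root of $\omega_0$ consequently splits into two real roots of $\omega_0-\sigma_{l_1}t$, one moving up and one moving down. Each simple root moves in its direction $\sigma_{l_j}$. This is an elementary motion that starts continuously at $\mu$. It stays in the compact set above and increases $\rho$, a contradiction. $\square$

### B.5. Completion of the proof

At a point of an elementary motion, put
$$F(z)=\frac1{\omega_t(z)}=\sum_j\frac{c_j}{z-x_j}.$$
Since $\sum_jc_j=0$,
$$zF(z)-iF(i)=(i-z)\sum_j\frac{c_jx_j}{(z-x_j)(i-x_j)} .\tag{9}$$

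**Step 1: both laws tolerate smoothing.** By (8), $x_{j+1}\le\lambda_{l_j}$. Together with (7), this gives $\sum_j(1-g(x_j))\ge k-N=q/2$. Hence
$$\frac{|F(i)|}{|F(i/2)|}=\prod_j\Big(1-\tfrac34\big(1-g(x_j)\big)\Big)^{1/2}\le e^{-3q/16}\le\tfrac14 .$$
At $z=i/2$, the right side of (9) has modulus at most $v$. Thus $|F(i/2)|\le4v$, and
$$|F(i)|\le4e^{-3q/16}v\le v .\tag{10}$$

Since $g'(x)=\operatorname{Im}(i-x)^{-2}$, we have $|\dot\Gamma|\le|F'(i)|\le(k+1)|F(i)|$. Lemma 5 and (6) give
$$|\Gamma(\lambda)-\Gamma(\lambda')|\le28k^2(k+1)e^{-3q/16}\le1 .$$
Both spectra therefore satisfy $\Gamma\ge N-1\ge\nu+3$. By (4), $E\|G_1+G_2\|_*\le\nu\sqrt{2(\nu+1)}$. Lemma 3 now yields
$$\mathrm{TV}(W_\lambda,Y_\lambda)+\mathrm{TV}(W_{\lambda'},Y_{\lambda'})\le Ck^{3/2}\varepsilon .\tag{11}$$

**Step 2: the supremum in Lemma 1.** Let $0<\varepsilon\le1$ and $0<\tau\le1/3$. Use the $k+3$ nodes and weights of Lemma 2, with coefficient zero at the two extra nodes.

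Given $z\ne0$, define $\zeta$ in the upper half-plane by $\operatorname{Re}\zeta=\operatorname{Re}z/(1+\tau)$ and $|\zeta|^2=|z|^2/(1+\tau)$. For every real $x$,
$$|z-x|^2+\tau x^2=(1+\tau)|\zeta-x|^2 .\tag{12}$$
Consequently,
$$|F(z)|\,\Theta(z)=(1+\tau)^{-(k+1)/2}\,|F(\zeta)|\,\frac{|z|^2}{|z|^2+\tau\varepsilon^2}.\tag{13}$$

Put $\eta=\sqrt{\tau/(1+\tau)}$ and $b=\min(1,|\zeta|)$. The definition of $\zeta$ gives $\operatorname{Im}\zeta\ge\eta|\zeta|$, and (12) gives $|\zeta-x|\ge\eta|x|$. Hence $|\zeta-x|\ge\eta b|i-x|/\sqrt2$. By (9) and (10),
$$|F(\zeta)|\le\frac v{|\zeta|}+\frac{1+|\zeta|}{|\zeta|}\cdot\frac{\sqrt2\,v}{\eta b}\le\frac{4v}{\eta b^2}.$$
The last fraction in (13) is at most $b^2/(\eta\varepsilon)^2$. We conclude that
$$\sup|F|\,\Theta\le4v\,\eta^{-3}\varepsilon^{-2}(1+\tau)^{-k/2}.\tag{14}$$

**Step 3: choice of parameters.** By Lemma 2, $|\dot\Phi|=\frac12|\sum_jc_ju(x_j)|$. Lemmas 1 and 2 and (14) give
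$$|\dot\Phi|\le Ck^{3/2}\tau^{-1}\varepsilon^{-2}(1-2\tau)^{-\nu/4}(1+\tau)^{-k/2}\,v .$$
Take $\tau=q/(3k)$, which lies in $[1/(3k),1/3]$. Then
$$-\frac\nu2\log(1-2\tau)-k\log(1+\tau)=-\int_0^\tau\frac{q-(2k+\nu)y}{(1-2y)(1+y)}\,dy\le-\int_0^\tau(q-3ky)\,dy=-\frac{q^2}{6k}.$$
Thus $|\dot\Phi|\le Ck^{5/2}\varepsilon^{-2}e^{-q^2/(12k)}v$.

The function $\Phi$ is continuous on $\mathcal B$ because $f$ is Lipschitz. Applying Lemma 5 and taking the supremum over $f$,
$$\mathrm{TV}(Y_\lambda,Y_{\lambda'})\le Ck^{9/2}\varepsilon^{-2}e^{-q^2/(12k)} .$$
Finally choose $\varepsilon=ke^{-q^2/(36k)}$, which is less than one by the reduction at the start of B.4. Adding (11) gives
$$\mathrm{TV}(W_\lambda,W_{\lambda'})\le Ck^{5/2}e^{-q^2/(36k)},$$
and (2) follows. $\square$
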